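\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large \bf Block-wise Complexity of Selective Partial}

\vspace{5pt}

{\Large \bf Linearization Methods on Product Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider convex composite optimization on a product of $n$ compact sets and ask
whether a selective partial linearization method can pay for each block only what
that block would cost on its own. We describe each block by a profile, which measures
the growth of the problem linearized at a solution, and let the threshold of a block
increase with the work spent on it. The resulting method uses no problem constants.
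Up to a constant factor and a term of order $n$ times a logarithm, its number of steps
matches a lower bound that holds for all randomized algorithms on uncoupled problems
with the same profiles. Under the sharp solution condition the method stops after a
number of steps nearly linear in $n$ and in the condition number, where earlier
estimates give a bound quadratic in both. For $n=1$ our estimate answers a question of
Kerdreux, d'Aspremont and Pokutta on the conditional gradient method.
\end{abstract}

\section{Introduction}\label{s1}

Many large optimization problems have the form
\begin{equation}\label{eq:P}
\min_{x\in X}\to\mu(x)=f(x)+\sum_{i=1}^n h_i(x_i),\qquad X=X_1\times\dots\times X_n,
\end{equation}
where $f$ is smooth and the functions $h_i$ and the sets $X_i$ are convex. The
conditional gradient method \cite{FW56} and its partial linearization (PL) version
\cite{MF81} replace $f$ with a linear model, after which the problem splits into $n$
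block subproblems. These can be visited in random \cite{LJSP13}, cyclic \cite{BPS15} or
more general order \cite{BHPW24}, or sampled according to their gaps \cite{OAL16}. For
general convex $f$, the estimates in these works are of order $1/\eps$ and involve the
diameters or curvature constants of the whole blocks. Linear rates are known for other
search directions under further assumptions; see \cite{BRZ23}.

Konnov \cite{Kon16} proposed a selective PL method. It moves a block only if its gap
exceeds a threshold, and lowers the threshold when no such block remains. Two results on
its speed are given in \cite[Section 5]{Kon16}. First, accuracy $\eps$ takes
$O(n^2L\rho^2/\eps)$ steps, where $L$ and $\rho$ bound the partial Lipschitz constants
and the diameters of the blocks. Second, if the solution is sharp with modulus $\tau$,
then the subproblems return it after finitely many stages. No count is given for the
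latter result; from the former and Lemma \ref{lm:1}(b) below one gets $O(n^2\chi^2)$
steps, where $\chi=L\rho/\tau$.

The first result treats all blocks as hard, and the second treats them all as easy. In
applications both kinds occur together, and the purpose of selection is to tell them
apart. So we ask: {\em can a selective method pay for each block only what that block
would cost on its own, although the blocks are coupled through $f$ and their costs are
unknown?}

For $n=1$, the closest work is that of Dunn \cite{Dun79}, who related the speed of the
conditional gradient method to the growth of the problem linearized at the solution.
For growth of order $p>2$, Kerdreux, d'Aspremont and Pokutta
\cite[Theorem 2.5]{KAP20} proved the rate $k^{-1/(1-2/(p(p-1)))}$. They asked
\cite[Remark 2.6]{KAP20} whether it can be improved to $k^{-p/(p-2)}$, their rate on
uniformly convex sets. Conditions that control the auxiliary problem for other
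linearizations as well are studied in \cite{Pen21,Pok26}.

The goal of this paper is to answer the above question. We attach to block $i$ a
function $\kappa_i(t)$, defined in (\ref{eq:kappa}) through the linearization at the
solution alone, and set
\begin{equation}\label{eq:T}
T(\eps)=\inf\Big\{\sum_{i=1}^n\int_{\eps_i}^\infty\kappa_i(t)\frac{dt}{t}\ \Big|\
\eps_i>0,\ \sum_{i=1}^n\eps_i\le\eps\Big\}.
\end{equation}
We prove the following.
\begin{itemize}
\item With thresholds that depend on simple step counters, the selective method attains
accuracy $\eps$ in $O(T(\eps))$ steps, plus $O(n)$ steps per stage
(Theorem \ref{thm:1}). Equal thresholds can lose a factor of order $n$. For a randomized
version we also bound the number of all subproblems solved (Theorem \ref{thm:2}).
\item For any prescribed profiles, every algorithm needs order $T(\eps)$ subproblems, up
to a similar additive term, even when $f$ is separable (Theorem \ref{thm:5}). In this
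sense the coupling costs nothing.
\item A sharp solution is reached in $O(n(1+\chi)\ln(2+n\chi))$ steps, and order $n\chi$
subproblems are necessary (Theorems \ref{thm:3} and \ref{thm:6}).
\item The question in \cite{KAP20} has an affirmative answer, and the exponent $p/(p-2)$
is the best dimension-free one for any algorithm (Theorems \ref{thm:4} and \ref{thm:6}).
\end{itemize}
Growth at the solution alone does not prevent a single step from making very little
progress. We therefore bound the number of such steps by an amortized argument
(Lemma \ref{lm:2}).

In what follows, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar
product and norm. A subscript on a point of $X$ denotes a block, and a superscript
denotes an iteration.

\section{Problem formulation and preliminary properties}\label{s2}

Each $X_i\subset\mathbb{R}^{N_i}$ is non-empty, convex and compact, with diameter
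$\rho_i$. Each $h_i$ is convex, lower semi-continuous and finite on $X_i$. The function
$f$ is convex and differentiable on $\mathbb{R}^N$, $N=\sum_iN_i$, and its partial
gradient $g_i$ is Lipschitz continuous in $x_i$ with constant $L_i>0$. Hence
\begin{equation}\label{eq:desc}
f(x+d)\le f(x)+\langle g_i(x),d_i\rangle+0.5L_i\|d_i\|^2
\quad\mbox{if } d_j=0 \mbox{ for all } j\ne i.
\end{equation}
We set $L=\max_iL_i$ and $\rho=\max_i\rho_i$, and write $g$ for the gradient of $f$.

For $x\in X$, the $i$-th {\em subproblem} is to find the partial gap
$$
\varphi_i(x)=\max_{u\in X_i}\{\langle g_i(x),x_i-u\rangle+h_i(x_i)-h_i(u)\}\ge0
$$
and a point of the set $Y_i(x)$ of maximizers. Let $\varphi=\sum_i\varphi_i$ and
$Y(x)=\prod_iY_i(x)$.

Fix a solution $x^*$ of (\ref{eq:P}) and put $\Delta(x)=\mu(x)-\mu(x^*)$. Define the
{\em reduced costs}
$$
r_i(u)=\langle g_i(x^*),u-x_i^*\rangle+h_i(u)-h_i(x_i^*),\qquad u\in X_i.
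$$
They are non-negative by the optimality condition at $x^*$. With
$D(x,x')=f(x)-f(x')-\langle g(x'),x-x'\rangle\ge0$ we have
\begin{equation}\label{eq:split}
\Delta(x)=D(x,x^*)+\sum_ir_i(x_i).
\end{equation}
The {\em profile} of block $i$ is the function
\begin{equation}\label{eq:kappa}
\kappa_i(t)=\sup_{u,v\in X_i}\frac{L_i\|u-v\|^2}{t+r_i(u)+r_i(v)},\qquad t>0.
\end{equation}
It is non-increasing, while $t\kappa_i(t)$ is non-decreasing and at most $L_i\rho_i^2$.
In particular,
\begin{equation}\label{eq:crude}
T(\eps)\le\Big(\sum_i\sqrt{L_i}\,\rho_i\Big)^2\Big/\eps\le n^2L\rho^2/\eps.
\end{equation}
We first collect some standard facts.

\begin{lemma}\label{lm:1} For any $x\in X$:

(a) $\Delta(x)\le\varphi(x)$;

(b) $\|g_i(x)-g_i(x^*)\|^2\le2L_i\Delta(x)$ for all $i$;

(c) $\varphi(z)\le n^2L\rho^2$ for all $z\in Y(x)$.
\end{lemma}
{\bf Proof.} For (a), take $u=x_i^*$ in the definition of $\varphi_i$ and use convexity
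of $f$. The function $D(\cdot,x')$ is non-negative and satisfies (\ref{eq:desc}) with
its own partial gradients. A partial gradient step with stepsize $1/L_i$ therefore gives
$$
\|g_i(x)-g_i(x')\|^2\le2L_iD(x,x').
$$
Together with (\ref{eq:split}) this yields (b). If $x,x'\in X$ differ in one block only,
it yields $\|g_i(x)-g_i(x')\|\le L\rho$. Changing the blocks one by one, we get
$\|g_i(z)-g_i(x)\|\le nL\rho$. Since $z_i\in Y_i(x)$, we have
$\varphi_i(z)\le\|g_i(z)-g_i(x)\|\rho_i$, and (c) follows. \QED

Fix $\beta\in(0,1)$ and $\gamma>0$. Below, $C$ denotes constants that depend only on
these two numbers. Let $\varphi_s(x)>0$ and $y\in Y_s(x)$, and set $d_s=y-x_s$ and
$d_i=0$ for $i\ne s$. We call the move from $x$ to $x+\lambda d$, $\lambda\in(0,1]$, an
{\em admissible step in block $s$} if
\begin{align}
f(x+\lambda d)&\le f(x)+\lambda\langle g_s(x),d_s\rangle+(1-\beta)\lambda\varphi_s(x),
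\label{eq:a1}\\
\lambda&\ge\min\{1,\ \gamma\varphi_s(x)/(L_s\|d_s\|^2)\}.\label{eq:a2}
\end{align}
By (\ref{eq:desc}), inequality (\ref{eq:a1}) holds whenever
$\lambda\le2(1-\beta)\varphi_s(x)/(L_s\|d_s\|^2)$. Hence, for $\theta\in(0,1)$, the first
of the numbers $1,\theta,\theta^2,\dots$ that satisfies (\ref{eq:a1}) is admissible with
$\gamma=2\theta(1-\beta)$. This linesearch needs no problem constants. It is the Armijo
rule of \cite{Kon16} when $h_s$ is affine; in general it replaces $h_s$ in that rule by
its chord. The explicit stepsize of \cite[Section 4]{Kon16}, truncated at $1$, is also
admissible. For $\beta=1/2$ it is the usual {\em short step}
$\min\{1,\varphi_s(x)/(L_s\|d_s\|^2)\}$.

For a sequence of steps, we denote by $s_k$, $y^k$ and $\lambda_k$ the data of the step
from $x^k$, and put $\varphi^k=\varphi_{s_k}(x^k)$. By (\ref{eq:a1}) and convexity of
$h_{s_k}$,
\begin{equation}\label{eq:dec}
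\mu(x^{k+1})\le\mu(x^k)-\beta\lambda_k\varphi^k.
\end{equation}
In a finite sequence, a {\em tail of block $i$} is the set of all steps made in this
block from some moment on. All our upper bounds rest on the next property.

\begin{lemma}\label{lm:2}
For any finite sequence of admissible steps starting at $x^0\in X$ there are numbers
$H_i\ge0$ with $\sum_iH_i\le\Delta(x^0)$ such that the following holds. If $S$ is a tail
of block $i$ and $\sum_{k\in S}\lambda_k\le1/2$, then
\begin{equation}\label{eq:key}
\gamma\sum_{k\in S}\varphi^k\le\kappa_i(t)\,(t+3H_i)\qquad\forall t>0.
\end{equation}
\end{lemma}
{\bf Proof.} Set $H_i^0=r_i(x_i^0)$. At step $k$, with $s=s_k$, set
$$
H_s^{k+1}=(1-\lambda_k)H_s^k+\lambda_kr_s(y^k),\qquad H_i^{k+1}=H_i^k\quad(i\ne s).
$$
Convexity of $r_i$ gives $H_i^k\ge r_i(x_i^k)\ge0$. By the definitions of $\varphi_s$ and
$r_s$,
$$
\langle g_s(x^k)-g_s(x^*),y^k-x_s^k\rangle=r_s(x_s^k)-r_s(y^k)-\varphi^k.
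$$
Hence (\ref{eq:a1}) implies
$$
D(x^{k+1},x^*)-D(x^k,x^*)\le\lambda_k\big(r_s(x_s^k)-r_s(y^k)\big)\le H_s^k-H_s^{k+1}.
$$
So $D(x^k,x^*)+\sum_iH_i^k$ does not increase, and by (\ref{eq:split}) it starts at
$\Delta(x^0)$. Let $H_i$ be the final value of $H_i^k$. Since $D\ge0$, we have
$\sum_iH_i\le\Delta(x^0)$.

The product of the factors $1-\lambda_k$ over any subset of $S$ is at least $1/2$. As $S$
is a tail, unrolling the recursion gives
$$
\sum_{k\in S}\lambda_kr_i(y^k)\le2H_i,\qquad r_i(x_i^k)\le H_i^k\le2H_i\quad(k\in S).
$$
For $k\in S$ we have $\lambda_k<1$, so (\ref{eq:a2}) and (\ref{eq:kappa}) yield
$$
\gamma\varphi^k\le\lambda_kL_i\|y^k-x_i^k\|^2
\le\kappa_i(t)\,\lambda_k\big(t+r_i(x_i^k)+r_i(y^k)\big).
$$
The sum of the right-hand sides is at most $\kappa_i(t)(t/2+H_i+2H_i)$. \QED

Thus a step towards a point of large reduced cost stores part of that cost in the block.
The stored amount is limited by the initial error, and only further steps of large total
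stepsize can remove most of it. The numbers $H_i^k$ are epigraph variables, as used for composite
problems in \cite{HJN15}. Bounding a squared direction by quantities measured at the
solution is familiar from variance reduction; see e.g.\ \cite{Sha16}.

\section{The descent method with weighted thresholds}\label{s3}

To use Lemma \ref{lm:2}, we need the blocks that take most of the steps to keep their
stored costs. We achieve this by raising their thresholds. Given counters $m_i\ge0$ with
sum $M$, define the {\em shares}
$$
\pi_i=\frac12\Big(\frac1n+\frac{m_i}{M}\Big)\ \mbox{ if } M>0,\qquad
\pi_i=\frac1n\ \mbox{ if } M=0.
$$
They sum to one. Given $\delta>0$, an index $s$ is {\em eligible} at $x$ if
$\varphi_s(x)\ge\delta\pi_s$.

\medskip\noindent
{\bf Basic cycle (W).} The input is $x^0\in X$ and $\delta>0$. Set $k=0$, $R=0$ and
$m_1=\dots=m_n=0$.

{\em Step 1:} Choose any index $s$ that is eligible at $x^k$. If there is none, output
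$z=x^k$ and stop.

{\em Step 2:} Obtain $x^{k+1}$ by an admissible step in block $s$.

{\em Step 3:} Add the {\em charge} $c_k=1$ to $m_s$, and add $\lambda_k\varphi^k$ to $R$.
If $R\ge\delta/16$, reset $R$ and all the counters to zero. Increase $k$ by one and go to
Step 1.
\medskip

The output satisfies $\varphi(z)<\delta$. The resets divide the cycle into {\em rounds}.
A moment between two steps is {\em regular} if $M\ge n$ at that moment. Let $\pi^k$ be
the share of the selected index when step $k$ is chosen. The next lemma uses only the
following property of the charges:
\begin{equation}\label{eq:charge}
c_k\ge1,\qquad\varphi^k\ge\delta c_k\pi^k.
\end{equation}

\begin{lemma}\label{lm:3}
Let $m_i$ and $M$ be the counters and their sum at a regular moment. Let $S_i$ consist of
those steps made so far in block $i$ in the current round after which its counter
exceeded $m_i/2$. Then
$$
\sum_{k\in S_i}c_k\ge m_i/2,\qquad\varphi^k\ge\delta m_i/(4M)\quad(k\in S_i).
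$$
Moreover, the set $G=\{i\mid\sum_{k\in S_i}\lambda_k\le1/2\}$ satisfies
$\sum_{i\in G}m_i\ge M/2$.
\end{lemma}
{\bf Proof.} The counter is at most $m_i/2$ before the first step of $S_i$, which gives
the first inequality. Let $m_i^k$ be its value before a step $k\in S_i$. The sum of the
counters was then at most $M$, and $n\le M$, so
\begin{equation}\label{eq:pi}
\pi^k\ge(1+m_i^k)/(2M).
\end{equation}
By (\ref{eq:charge}), $\varphi^k\ge\delta(c_k+m_i^k)/(2M)\ge\delta m_i/(4M)$. Finally,
$$
\frac{\delta}{16}>R\ge\sum_{i\notin G}\sum_{k\in S_i}\lambda_k\varphi^k
\ge\frac{\delta}{8M}\sum_{i\notin G}m_i,
$$
which proves the last assertion. \QED

\begin{proposition}\label{pro:1}
Let $\Delta(x^0)\le4\delta$. Take any $t_i>0$ with $\sum_it_i\le\delta$, and set
$K=\sum_i\kappa_i(t_i)$. Then Basic cycle (W) makes at most
$$
(1+64/\beta)(n+1+416K/\gamma)
$$
steps.
\end{proposition}
{\bf Proof.} By (\ref{eq:dec}), each completed round lowers $\mu$ by at least
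$\beta\delta/16$. So there are at most $1+64/\beta$ rounds.

Fix a regular moment and apply Lemma \ref{lm:2} to all steps made up to it. Each $S_i$ is
a tail, hence
\begin{equation}\label{eq:good}
\gamma\sum_{k\in S_i}\varphi^k\le\kappa_i(t_i)(t_i+3H_i)\quad(i\in G),\qquad
\sum_i(t_i+3H_i)\le13\delta.
\end{equation}
The charges are equal to one, so Lemma \ref{lm:3} gives
$\sum_{k\in S_i}\varphi^k\ge\delta m_i^2/(8M)$. We take square roots in (\ref{eq:good}),
sum over $G$ and apply the Cauchy--Schwarz inequality:
$$
\sqrt{\frac{\gamma\delta}{8M}}\cdot\frac M2\le\sqrt{13K\delta}.
$$
Thus $M\le416K/\gamma$ at every regular moment. Therefore a round contains at most
$\max\{n,416K/\gamma\}$ steps besides the one that closes it. \QED

\medskip\noindent
{\bf Method (Upper level).} Take $z^0\in X$; if $\varphi(z^0)=0$, it is a solution.
Otherwise set $\delta_l=2^{-l-1}\varphi(z^0)$ for $l\ge0$. At stage $l=1,2,\dots$, run the
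basic cycle from $z^{l-1}$ with $\delta=\delta_l$, and let $z^l$ be its output.
\medskip

Let $l(\eps)$ be the least $l\ge0$ with $2\delta_l\le\eps$. We call the start
{\em standard} if $z^0\in Y(x)$ for some $x\in X$. In that case Lemma \ref{lm:1}(c) gives
\begin{equation}\label{eq:l}
l(\eps)\le C\ln(2+n^2L\rho^2/\eps).
\end{equation}

\begin{theorem}\label{thm:1}
For any $\eps>0$ and any choice of eligible indices, the method with Basic cycle (W)
satisfies $\Delta(z^{l(\eps)})\le\varphi(z^{l(\eps)})\le\eps$. Its first $l(\eps)$ stages
contain at most
$$
C\,\big(T(\eps)+n\,l(\eps)\big)
$$
steps.
\end{theorem}
{\bf Proof.} We have $\varphi(z^l)\le2\delta_l$ for all $l\ge0$. Hence
$\Delta(z^{l-1})\le4\delta_l$, and Proposition \ref{pro:1} applies to each stage. Take
$\eps_i>0$ with $\sum_i\eps_i\le\eps$. At stage $l$ use $t_{il}=\eps_i\delta_l/\eps$, and
put $K_l=\sum_i\kappa_i(t_{il})$. Since $t\kappa_i(t)$ is non-decreasing,
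$$
\int_{4t_{il}}^{8t_{il}}\kappa_i(t)\frac{dt}t\ge
t_{il}\kappa_i(t_{il})\int_{4t_{il}}^{8t_{il}}\frac{dt}{t^2}=\frac{\kappa_i(t_{il})}8.
$$
For $1\le l\le l(\eps)$ these intervals do not overlap, and they lie above $\eps_i$
because $4\delta_l>\eps$. Therefore
\begin{equation}\label{eq:sumK}
\sum_{l=1}^{l(\eps)}K_l\le8\sum_i\int_{\eps_i}^\infty\kappa_i(t)\frac{dt}t.
\end{equation}
The method does not depend on the numbers $\eps_i$, so we can take the infimum over
them. \QED

\begin{remark}\label{rm:1}{\rm
The proof of Theorem \ref{thm:1} uses convexity of $f$ and (\ref{eq:desc}) only on $X$,
and it is valid for arbitrary norms on the blocks. If $n=1$, then $\pi_1=1$ and the
stages merely label the iterates. The theorem then applies to the ordinary PL method with
admissible steps.}
\end{remark}

\section{Modifications of the selection procedure}\label{s4}

Let us first consider {\em equal thresholds}, that is, $\pi_i=1/n$ throughout. This is
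the selection rule of \cite{Kon16}. Put $\bar\kappa(t)=\max_i\kappa_i(t)$.

\begin{proposition}\label{pro:2}
If $\Delta(x^0)\le4\delta$, the basic cycle with equal thresholds makes at most
$C(n+n^2\bar\kappa(\delta/n))$ steps.
\end{proposition}
{\bf Proof.} Since $\varphi^k\ge\delta/n$, inequality (\ref{eq:dec}) gives
$\sum_k\lambda_k\le4n/\beta$. Cut the steps into consecutive groups, closing a group as
soon as the sum of its stepsizes exceeds $1/2$. There are at most $1+8n/\beta$ groups.
Suppose that a group is still open after $q$ steps. At this moment its steps in each
block form a tail. Summing (\ref{eq:key}) with $t=\delta/n$ over the blocks gives
$\gamma q\delta/n\le13\delta\bar\kappa(\delta/n)$, and the assertion follows. \QED

\begin{remark}\label{rm:2}{\rm
Theorem \ref{thm:1} fails for equal thresholds. Let $h_i=0$ and
$f(x)=0.5\sum_iL_i\|x_i\|^2$, with $L_1=1$ and $L_i=n^{-2}$ for $i>1$. Let the $X_i$ be
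standard simplices of very large dimension; start at a vertex and use short steps. After
$j-1$ steps in block $i$, the point $x_i$ is the barycenter of $j$ vertices. Then
$\varphi_i=L_i/j$, and the block contributes at least $\varphi_i/4$ to $\Delta$. A step
at most halves $\varphi_i$, so $\varphi_i\ge\min\{L_i,\delta_l/(2n)\}$ during stage $l$.
Accuracy $\eps<1/(4n^2)$ thus requires $\delta_l\le8\eps$. The preceding stage then ends
with $\varphi_1<16\eps/n$, which takes at least $n/(16\eps)-1$ steps. On the other hand,
$T(\eps)\le8/\eps$ by (\ref{eq:crude}).}
\end{remark}

Like the estimate in \cite{Kon16}, Theorem \ref{thm:1} counts steps. It does not count
the subproblems solved while looking for an eligible index. A {\em random search} allows
us to count these too.

\medskip\noindent
{\bf Basic cycle (R).} In Basic cycle (W), replace Step 1 by repetition of the following
{\em trial}. With probability $1/n$, compute $\varphi(x^k)$, and stop with $z=x^k$ if
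$\varphi(x^k)\le2\delta$. Unless the cycle has stopped, draw $s$ with probability $\pi_s$,
solve the $s$-th subproblem, and go to Step 2 if $s$ is eligible. In Step 3 use the charge
$$
c_k=\min\{\varphi^k,\delta\}/(\delta\pi^k).
$$

\begin{theorem}\label{thm:2}
The method with Basic cycle (R) satisfies $\varphi(z^{l(\eps)})\le\eps$. The expected
number of subproblems solved at stage $l$ is at most $Cn(1+\bar\kappa(\delta_l/n))$. The
expected number solved in the first $l(\eps)$ stages is at most
$$
C\Big(n\,l(\eps)+\min\Big\{T(\eps)+n\sqrt{T(\eps)\,l(\eps)},\ \
n\int_{\eps/n}^\infty\bar\kappa(t)\frac{dt}t\Big\}\Big).
$$
\end{theorem}
{\bf Proof.} Again $\varphi(z^l)\le2\delta_l$, so each cycle starts with
$\Delta(x^0)\le4\delta$. The charges satisfy (\ref{eq:charge}) and $c_k\le2n$. Hence
Lemma \ref{lm:3} and (\ref{eq:good}) hold at each regular moment, for any $t_i$ and $K$
as in Proposition \ref{pro:1}. Since $\pi^k\ge1/(2n)$, we have
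\begin{equation}\label{eq:lin}
\sum_{k\in S_i}\varphi^k\ge\delta m_i/(4n).
\end{equation}
Summing (\ref{eq:good}) over $G$ with $t_i=\delta/n$ gives
$M\le104n\bar\kappa(\delta/n)/\gamma$.

Next, if $m_i\ge8n$, then $m_i^k\ge m_i/2-2n\ge m_i/4$ for $k\in S_i$. By (\ref{eq:pi})
and (\ref{eq:charge}), $\sum_{k\in S_i}\varphi^k\ge\delta m_i^2/(16M)$. If $m_i<8n$, then
by (\ref{eq:lin}) this sum is at least $\delta m_i^2/(32n^2)$. The Cauchy--Schwarz
argument of Proposition \ref{pro:1} now gives $\gamma M^2\le52K(16M+32n^2)$, so
$M\le C(K+n\sqrt K)$. There are at most $1+64/\beta$ rounds, and the last step of a round
has charge at most $2n$. So the total charge in the cycle never exceeds
$$
W=C\big(n+\min\{K+n\sqrt K,\ n\bar\kappa(\delta/n)\}\big).
$$

Consider a trial at a point with $\varphi>2\delta$. The gaps of the eligible indices sum
to more than $\delta$, so the conditional expectation of the charge produced by this
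trial is
$$
\sum_{i\ \rm eligible}\min\{\varphi_i,\delta\}/\delta\ge1.
$$
The expected number of such trials is therefore at most $W$. Every other trial ends the
cycle with probability $1/n$, so their expected number is at most $n$. A trial costs at
most two subproblems in conditional expectation. Thus the cycle costs at most $2(W+n)$
subproblems in expectation.

It remains to sum over the stages. For the first term of the minimum we use
(\ref{eq:sumK}) and the Cauchy--Schwarz inequality. For the second we use the proof of
(\ref{eq:sumK}) with $\bar\kappa$ in place of $\kappa_i$ and $\eps_i=\eps/n$. \QED

The extra term $n\sqrt{T(\eps)l(\eps)}$ is absorbed once $T(\eps)\ge n^2l(\eps)$. If all
the profiles coincide, the second term of the minimum equals $T(\eps)$, because the
integral in (\ref{eq:T}) is a convex function of its lower limit. In both cases the
unsuccessful trials change the bound of Theorem \ref{thm:1} only by a constant factor.

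\section{Convergence rates}\label{s5}

We first count the steps under the {\em sharp solution condition} of \cite{Kon16}. In our
notation it reads
\begin{equation}\label{eq:sharp}
\sum_ir_i(x_i)\ge\tau\|x-x^*\|\quad\forall x\in X,\qquad\tau>0.
\end{equation}

\begin{theorem}\label{thm:3}
Let (\ref{eq:sharp}) hold, let the start be standard, and set $\chi=L\rho/\tau$. Then the
method with Basic cycle (W) reaches $x^*$ after at most
$$
Cn(1+\chi)\ln(2+n\chi)
$$
steps. With Basic cycle (R), the same expression bounds the expected number of
subproblems solved until $Y(z^l)=\{x^*\}$. With equal thresholds, $x^*$ is reached after
at most $Cn(1+n\chi)\ln(2+n\chi)$ steps.
\end{theorem}
{\bf Proof.} Condition (\ref{eq:sharp}) gives $r_i(u)\ge\tau\|u-x_i^*\|$. Hence
$r_i(u)+r_i(v)\ge\tau\|u-v\|$ and $\kappa_i(t)\le\chi$. Put
$\eps_0=\min\{1/8,\gamma/2\}\tau^2/L$. By (\ref{eq:l}), $l(\eps_0)\le C\ln(2+n\chi)$. So
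Proposition \ref{pro:1}, Theorem \ref{thm:2} and Proposition \ref{pro:2} give the three
bounds for the first $l(\eps_0)$ stages.

Afterwards every iterate $x$ has $\Delta(x)\le\eps_0$. Lemma \ref{lm:1}(b) gives
$\|g_i(x)-g_i(x^*)\|\le\tau/2$, and therefore
$$
\langle g_i(x),u-x_i^*\rangle+h_i(u)-h_i(x_i^*)\ge0.5\tau\|u-x_i^*\|\quad\forall u\in X_i.
$$
Thus $Y_i(x)=\{x_i^*\}$ and $\varphi_i(x)\ge0.5\tau\|x_i-x_i^*\|$. Also
$\|x_i-x_i^*\|\le\eps_0/\tau$ by (\ref{eq:split}), so (\ref{eq:a2}) forces $\lambda=1$.
Each further step puts one block at $x_i^*$, where its gap remains zero. There are at most
$n$ such steps. Since $\varphi(z^l)\to0$, no block stays at any other point. \QED

\begin{remark}\label{rm:3}{\rm
The logarithm cannot be dropped for this method. Let $n=1$, $X=[-1,1]$, $h_1(x)=\tau|x|$
and $f'(x)=\max\{-\tau,\min\{x,\tau\}\}$, where $\tau\le1/4$. For $x\ge\tau$ we have
$-1\in Y(x)$ and $\varphi(x)=2\tau x$. The short step towards $-1$ ends at a point not
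below $(1-2\tau)x$. From the standard start $z^0=1$, at least $\ln(1/\tau)/(4\tau)$ such
steps can be made.}
\end{remark}

Now we turn to {\em growth of order $p>2$}:
\begin{equation}\label{eq:growth}
r_i(u)\ge\tau\|u-x_i^*\|^p\quad\forall u\in X_i,\ i=1,\dots,n.
\end{equation}

\begin{theorem}\label{thm:4}
Under (\ref{eq:growth}), the number of steps in Theorem \ref{thm:1} and the expected
number of subproblems in Theorem \ref{thm:2} are at most
$$
C\Big(\frac p{p-2}\,nL\tau^{-2/p}(n/\eps)^{1-2/p}+n\,l(\eps)\Big).
$$
If $n=1$, every sequence of admissible steps satisfies $\Delta(x^k)=O(k^{-p/(p-2)})$.
\end{theorem}
{\bf Proof.} One of any two points $u,v\in X_i$ lies at distance at least $\|u-v\|/2$ from
$x_i^*$. Hence
$$
t+r_i(u)+r_i(v)\ge\max\{t,\tau(\|u-v\|/2)^p\}\ge t^{1-2/p}\tau^{2/p}\|u-v\|^2/4,
$$
and $\bar\kappa(t)\le4L\tau^{-2/p}t^{2/p-1}$. Integration from $\eps/n$ gives the first
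assertion. The second follows from Remark \ref{rm:1}, since $l(\eps)$ grows
logarithmically and $\Delta(x^k)$ does not increase. \QED

For $n=1$ and $h_1=0$, condition (\ref{eq:growth}) is the local scaling inequality of
\cite{KAP20}. Short steps are admissible and the argument works in any norm. So
Theorem \ref{thm:4} closes the gap pointed out in \cite[Remark 2.6]{KAP20}.

\section{Lower complexity bounds}\label{s6}

In this section $f(x)=0.5\|x\|^2$ and $h_i=0$, so $L_i=1$ and the blocks are uncoupled.
An algorithm is given $f$ and a starting point in $X$. It learns about $X$ through
{\em calls}: it names an index $i$ and any vector $w$, and receives a minimizer of
$\langle w,\cdot\rangle$ on $X_i$. The starting point and the tie-breaking rule are part
of the instance. The algorithm may be randomized, and its output need not lie in the
convex hull of the answers.

We say that a task {\em requires $V$ calls} on a class of instances if every algorithm
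that always makes fewer calls succeeds with probability less than $1/2$ on some instance.
By Markov's inequality, an algorithm that always succeeds then makes at least $V/2$ calls
in expectation on some instance.

Bounds of order $1/\eps$ for $n=1$ are known from \cite{Jag13,Lan13}. We hide a chain of
points with prescribed reduced costs. Hiding a chain along random directions is a standard
device against randomized algorithms; see e.g.\ \cite{WS16}.

\begin{lemma}\label{lm:4}
For each $i$ let $t_{i0}>\dots>t_{iJ_i}>0$. Put $t_{ij}=0$ for $j>J_i$ and
$q_{ij}=t_{ij}/(t_{ij}-t_{i,j+1})$ for $j\le J_i$. There is a random instance, taking
finitely many values, with the following properties.

(a) Each $X_i$ is the convex hull of $x_i^*$ and sets $B_{i0},\dots,B_{iJ_i}$ such that
$$
r_i(u)\ge t_{ij}/2,\qquad\|u-x_i^*\|^2\le4t_{ij}q_{ij}\qquad\forall u\in B_{ij}.
$$

(b) Let an algorithm make a bounded number of calls, $v_i$ of them to block $i$, and
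output $x$. With probability at least $3/4$, either $x\notin X$ or
$\Delta(x)\ge\frac18\sum_it_{i,v_i+1}$.
\end{lemma}
{\bf Proof.} We build the blocks independently and omit the index $i$. Take $J+1$ groups
of $Q$ coordinates. For $j=0,\dots,J$, let $e_j$ be a coordinate vector drawn uniformly
and independently from the $j$-th group. Put $\xi_j=\sqrt{t_j-t_{j+1}}$ and
$$
a_j=\sum_{\nu<j}\xi_\nu e_\nu+\frac{2t_j}{\xi_j}e_j\quad(0\le j\le J),\qquad
a_{J+1}=x^*=\sum_{\nu\le J}\xi_\nu e_\nu.
$$
Since $\sum_{\nu\ge j}\xi_\nu^2=t_j$, for $j\le J$ we have
$$
\langle x^*,a_j-x^*\rangle=t_j,\qquad\|a_j-x^*\|^2=4t_jq_j-3t_j.
$$
For $j=0,\dots,J+1$ let $B_j$ be the closed ball with center $a_j$ and radius
$(J+1-j)\eta$, and let the block be the convex hull of these balls. If $\eta>0$ is small
enough, depending only on the numbers $t_j$, then $\langle x^*,u-x^*\rangle\ge t_j/2$ and
$\|u-x^*\|^2\le4t_jq_j$ on $B_j$ for $j\le J$. So $x^*$ is indeed the solution, and (a)
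holds.

The starting point is $a_0$, which is also the answer to $w=0$. Other queries may be
normalized. For $\|w\|=1$ the oracle returns $a_j-(J+1-j)\eta w$, where $j$ is the least
minimizer of $\langle w,a_j\rangle+j\eta$. This is a correct answer. The {\em truncated}
oracle does the same, but at the $v$-th call to the block it considers only $j\le v$. For
$j>v$, the vector $a_j-a_v$ is a combination of $e_v,\dots,e_J$ with fixed coefficients.
Hence there is $\alpha>0$, independent of $Q$ and common to all blocks, such that the two
oracles agree at the $v$-th call whenever
\begin{equation}\label{eq:orth}
|\langle w,e_\nu\rangle|\le\alpha\|w\|\quad\mbox{for } v\le\nu\le J.
\end{equation}
We also take $\alpha$ so small that $\alpha\|u\|\le\min_\nu\xi_\nu/2$ for all points $u$
of the block.

Fix the random choices of the algorithm and run it against the truncated oracles. If it
meets answers that no instance could give, stop it with an arbitrary fixed output. Regard
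the blocks of the output as one further query to each block. In this run, the $v$-th query
to a block does not depend on the vectors $e_\nu$, $\nu\ge v$, of that block. For fixed
$w$, the mean of $\langle w,e_\nu\rangle^2$ is at most $\|w\|^2/Q$. By Markov's inequality
and the union bound, (\ref{eq:orth}) holds for all queries with probability at least
$1-\sum_iJ_i^2/(Q\alpha^2)$. This is at least $3/4$ for large $Q$.

On this event the run coincides with the run against the true oracles. If its output $x$
is feasible, then $|\langle x_i,e_\nu\rangle|\le\xi_\nu/2$ for $\nu>v_i$ in each block.
Hence $\|x_i-x_i^*\|^2\ge t_{i,v_i+1}/4$. Since $\Delta(x)\ge0.5\|x-x^*\|^2$ by
(\ref{eq:split}), assertion (b) follows. \QED

The lemma remains true if we add trivial blocks $X_i=\{0\}$, with $t_{ij}=0$ for all $j$.

\begin{theorem}\label{thm:5}
Let $\rho>0$. Let $\psi_1,\dots,\psi_n$ be positive non-increasing functions on
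$(0,\infty)$ such that each $t\psi_i(t)$ is non-decreasing and at most $\rho^2$. Define
$T_\psi$ by (\ref{eq:T}) with $\psi_i$ in place of $\kappa_i$. On the class of instances
with $\rho_i\le\rho$ and $\kappa_i\le\psi_i$ for all $i$, finding $x\in X$ with
$\Delta(x)\le\eps$ requires
$$
T_\psi(\eps)/288-n\big(2+\ln(1+n\rho^2/\eps)\big)
$$
calls.
\end{theorem}
{\bf Proof.} The assumptions imply that $\psi_i$ is continuous and tends to zero at
infinity. If $\psi_i<32$ everywhere, take a trivial block. Otherwise, omitting $i$, let
$t_0$ be the largest $t$ with $\psi(t)\ge32$. Put
$$
t_{j+1}=t_j\big(1-16/\psi(t_j)\big)
$$
until the first index $J$ with $t_J\le\eps/n$. Such an index exists, since before it the
factors are at most $1-16/\psi(\eps/n)$. For $j<J$ we have $t_{j+1}\ge t_j/2$ and
$q_j=\psi(t_j)/16$, while $q_J=1\le\psi(t_J)/16$. Apply Lemma \ref{lm:4}.

We first check that the instances belong to the class. The two monotonicity properties
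give $t_j\psi(t_j)\le\psi(t)(t+t_j)$ for all $t>0$. So for $u\in B_j$,
$$
2\|u-x^*\|^2\le t_j\psi(t_j)/2\le\min\big\{\rho^2/2,\ \psi(t)\big(t/2+r(u)\big)\big\}.
$$
Since $r$ is affine, the inequality between the outer terms extends by convexity to the
whole block. Together with $\|u-v\|^2\le2\|u-x^*\|^2+2\|v-x^*\|^2$, it gives
$\rho_i\le\rho$ and $\kappa_i\le\psi_i$.

Next, for $j<J$,
\begin{equation}\label{eq:32}
\int_{t_{j+1}}^{t_j}\psi(t)\frac{dt}t\le
t_j\psi(t_j)\Big(\frac1{t_{j+1}}-\frac1{t_j}\Big)=\frac{16t_j}{t_{j+1}}\le32.
\end{equation}
Suppose that an algorithm makes at most $V$ calls and succeeds with probability at least
$1/2$ on each instance. By Lemma \ref{lm:4}(b), some outcome has $\sum_iv_i\le V$ and
$\sum_it_{i,v_i+1}\le8\eps$. Put $b_i=t_{i,v_i+1}+\eps/n$, so that $\sum_ib_i\le9\eps$.
For a non-trivial block, $b_i\ge t_{i,\min\{v_i+1,J_i\}}$. Moreover, $\psi_i<32$ above
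$t_{i0}$. Hence (\ref{eq:32}) gives, for every block,
\begin{align*}
\int_{b_i}^\infty\psi_i(t)\frac{dt}t&\le32(v_i+1)+
\int_{\eps/n}^\infty\min\{32,\rho^2/t\}\frac{dt}t\\
&\le32\big(v_i+2+\ln(1+n\rho^2/\eps)\big).
\end{align*}
Finally, take $\eps_i=b_i/9$ in the definition of $T_\psi(\eps)$. Since
$\psi_i(t/9)\le9\psi_i(t)$, the value $T_\psi(\eps)$ is at most nine times the sum of the
left-hand sides. This gives the required bound on $V$. \QED

For $n=1$, Theorems \ref{thm:1} and \ref{thm:5} identify the integral in (\ref{eq:T}) as
the worst-case cost of one isolated block with a given profile, up to a constant factor
and an additive logarithm. So $T(\eps)$ is the cost of $n$ isolated blocks under the best
division of the tolerance, and Theorem \ref{thm:1} answers the question posed in
Section \ref{s1}.

\begin{theorem}\label{thm:6}
Fix $\rho,\tau>0$ and consider instances with $\rho_i\le\rho$ for all $i$.

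(a) Under (\ref{eq:sharp}) with $\chi=\rho/\tau\ge32$, finding $x^*$ requires
$n(\chi/32-2)$ calls.

(b) Under (\ref{eq:growth}), if $\eps/n$ is small enough in terms of $p$, $\rho$ and
$\tau$, then accuracy $\eps$ requires
$\frac{p}{600(p-2)}\,n\tau^{-2/p}(n/\eps)^{1-2/p}$ calls.
\end{theorem}
{\bf Proof.} (a) In every block take $J=\lfloor\chi/32\rfloor-1$ and
$t_j=\rho^2/(32(j+1))$ for $j\le J$. Then $q_j\le j+2$. On each $B_j$ we therefore have
$\|u-x_i^*\|\le\rho/2$ and
$$
r_i(u)\ge t_J/2\ge\tau\rho/2\ge\tau\|u-x_i^*\|.
$$
By convexity, $\rho_i\le\rho$ and (\ref{eq:sharp}) holds. As before, Lemma \ref{lm:4}(b)
gives a successful outcome with $t_{i,v_i+1}=0$, that is, $v_i\ge J$, for all $i$.

(b) Take $\psi_i(t)=\psi(t)=\min\{0.5\tau^{-2/p}t^{2/p-1},\rho^2/t\}$. If
$\kappa_i\le\psi$, set $v=x_i^*$ in (\ref{eq:kappa}) and let $t$ decrease to $r_i(u)$.
This gives $\|u-x_i^*\|^2\le(r_i(u)/\tau)^{2/p}$, which is (\ref{eq:growth}). As
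$\eps/n\to0$,
$$
\frac{T_\psi(\eps)}n=\int_{\eps/n}^\infty\psi(t)\frac{dt}t\sim
\frac p{2(p-2)}\tau^{-2/p}(n/\eps)^{1-2/p},
$$
and the assertion follows from Theorem \ref{thm:5}. \QED

These are worst-case bounds over classes with unrestricted dimension. They do not exclude
faster convergence on instances with additional structure.

\section{Some examples of applications}\label{s7}

\subsection{Polyhedral blocks}

Let each $X_i$ be a polytope and each $h_i$ be affine. Denote by $\sigma_i$ the diameter
of the face $Y_i(x^*)=\{u\in X_i\mid r_i(u)=0\}$. Denote by $\omega_i$ the least positive
reduced cost of a vertex, with $\omega_i=\infty$ if there is none. An inequality
$L_i\|u-v\|^2\le\kappa\,(t+r_i(u)+r_i(v))$ defines a convex set of pairs $(u,v)$, so it is
enough to check it for pairs of vertices. This gives
$$
\kappa_i(t)\le L_i\sigma_i^2/t+L_i\rho_i^2/\omega_i.
$$
We optimize the numbers $t_i$ in Proposition \ref{pro:1} and sum over the stages, using
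$\sum_{l\le l(\eps)}1/\delta_l\le8/\eps$ when $l(\eps)\ge1$. The number of steps is then at most
\begin{equation}\label{eq:poly}
C\Big\{\frac1\eps\Big(\sum_i\sqrt{L_i}\,\sigma_i\Big)^2+
\Big(n+\sum_i\frac{L_i\rho_i^2}{\omega_i}\Big)l(\eps)\Big\}.
\end{equation}
Only blocks whose subproblem has a tie at the solution enter the term of order $1/\eps$.
The bound holds for every $\eps>0$, with no initial phase for identifying the optimal
faces. In the selective classification problem of \cite[Section 6]{Kon16}, the tied blocks
are the objects for which the maximum defining the loss is attained at least twice at the
optimal hyperplane.

\subsection{Penalty problems with few common constraints}

The penalty approach to decomposable linear programs in \cite[Section 6]{Kon16} leads to
$h_i=0$ and
$$
f(x)=0.5\zeta\Big\|\sum_iA_ix_i-b\Big\|^2-\sum_i\langle c_i,x_i\rangle,\qquad\zeta>0,
$$
where $b\in\mathbb{R}^{\bar m}$ and the $X_i$ are polytopes. Here
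$g_i(x^*)=A_i^\top w-c_i$ with a common vector $w\in\mathbb{R}^{\bar m}$. If
$\sigma_i>0$, there are distinct vertices $u_i,u_i'$ of $X_i$ with
$$
\langle w,A_i(u_i-u_i')\rangle=\langle c_i,u_i-u_i'\rangle.
$$
If this happens in $\bar m+1$ blocks, the vectors $A_i(u_i-u_i')$ are linearly dependent,
and the dependence imposes a non-trivial linear equation on $(c_1,\dots,c_n)$. There are
finitely many choices of blocks and vertices. So for all prices outside a finite union of
hyperplanes, at most $\bar m$ blocks have $\sigma_i>0$. The first term in (\ref{eq:poly})
is then at most $\bar m^2L\rho^2/\eps$, instead of $n^2L\rho^2/\eps$: the number of common
constraints takes the place of the number of subsystems.

\section{Conclusions}

A selective PL method whose thresholds follow the work spent on each block treats a coupled
convex problem with essentially the number of steps that its blocks would require
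separately in the worst case. The only geometric information in the estimate is the growth
of the problem linearized at the solution, and the method does not need to know it.

Three points remain open. For sharp solutions, our bounds for arbitrary algorithms differ
by a logarithmic factor. For unequal profiles, we do not know whether the term
$n\sqrt{T(\eps)l(\eps)}$ in Theorem \ref{thm:2} is necessary. Finally, for non-affine $h_i$
our proofs use rule (\ref{eq:a1}) and do not cover the Armijo rule applied to $\mu$ itself.

\end{document}
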